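# BRACKET CRITERIA FOR KRYLOV'S ESTIMATE AND FOR TIGHT CONVEX DUALITY IN THE CONTROL OF DEGENERATE DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary controlled diffusion with smooth coefficients and compact control set, we give three algebraic conditions which are together necessary and sufficient for Krylov's $L^p$ estimate near a regular point. The regular points, defined by local constancy of certain ranks, form an open dense set. When the range of the diffusion matrix does not depend on the control, the same conditions characterize the Krylov–Safonov Hölder estimate at such points. If moreover every point is regular, one of the conditions decides whether the Fleming–Vermes linear program is tight for all bounded Borel costs continuous in the control. It requires that the control move the Stratonovich drift only along the noise fields and their first brackets.

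## 1. Introduction

Let $x_s$ be the $\mathbf R^n$-valued process determined by

$$dx_s=b(s,x_s,u_s)\,ds+\sigma(s,x_s,u_s)\,dw_s,\qquad x_t=x, \tag{1.1}$$

where the control $u$ is adapted to the Brownian motion $w$ and takes values in a compact set $Y$. The cost to be minimized is

$$J^u(t,x)=E\int_t^T l(s,x_s,u_s)\,ds. \tag{1.2}$$

The coefficients are smooth in $(s,x)$. The matrix $\sigma$ may have any rank, the control may enter both coefficients, and $l$ may be discontinuous.

Fleming and Vermes [8] embed this *strong* problem in a *weak* one, a linear program over occupation measures. The weak value is the supremum of the smooth subsolutions of the Hamilton–Jacobi–Bellman equation, and for continuous costs the two values agree. Theorem 4 of their report asserts this agreement for lower semi-continuous costs as well, but it cannot hold in general. If $\sigma=0$, $b=u\in\{-1,1\}$ and $l=1_{\{x\ne0\}}$, then at $x=0$ the strong value is $T-t$ and the weak value is $0$. (The argument in the report passes to the closure of a set of measures, which can lower the infimum of a lower semi-continuous functional.) Under uniform ellipticity such sliding on a null set is excluded by Krylov's estimate [15],

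$$E\int_t^T|f(s,x_s)|\,ds\le C\|f\|_{L^p}\qquad\text{for all controls.} \tag{1.3}$$

Our purpose is to locate the boundary between these two behaviours. It is described by three conditions, made precise in §2.

* **(H1)** The range of $\sigma$ does not depend on the control.
* **(H2)** The control changes the Stratonovich drift only within the span of the noise fields and their first brackets.
* **(H3)** The parabolic Hörmander condition holds.

We work at *regular* points, where the relevant ranks are locally constant. These form an open dense set.

Theorem 1 states that (1.3) holds near a regular point, for some finite $p$, if and only if (H1)–(H3) hold there. Otherwise there is no uniform bound at all on the time spent in sets of small measure. Theorem 2 states that, if all points are regular and (H1) holds, the strong and weak values agree for all bounded Borel costs continuous in the control if and only if (H2) holds. Theorem 3 states that, at a regular point satisfying (H1), the Krylov–Safonov Hölder estimate holds if and only if (H2) and (H3) do. We do not classify irregular points, and we do not determine what replaces Theorems 2 and 3 when (H1) fails.

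Hypoellipticity of each controlled generator is not enough. For the noise fields $\partial_1$ and $\partial_2+x_1\partial_3$ in $\mathbf R^3$, every controlled drift is allowed. For $\partial_1$ and $\partial_2+x_1\partial_3+x_3\partial_4$ in $\mathbf R^4$, the two drifts $\pm\partial_4$ already produce a singular occupation measure and a duality gap. More noise can also be harmful. The kinetic system $dx=v\,ds$, $dv=dw$ loses (1.3) once the controller may switch on an additional noise in $x$.

The proof has two independent halves. In §3 we work on the dual side. From rapidly oscillating test functions we build closed null sets on which weak solutions slide, even when the brackets of the noise fields span the whole state space. In §4 we work on the primal side. The irregularity of an occupation measure at each scale is bounded by the oscillation of the diffusion matrix at that scale. These oscillations are square summable because they are measured with respect to the occupation measure itself. The theorems are deduced in §§5–7.

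The model for our statements is Hörmander's theorem [13], with its converse by Frobenius' theorem, which concerns a single smooth operator. For measurable coefficients the uniformly parabolic theory is that of [15], [16]. Degenerate operators were treated under Cordes-type or continuity assumptions in [1], [4], [11]. The results closest to our sufficiency half are the recent ones of Hao and Zhang [12] and of Loher, Mooney, Mouhot, Niebel, Silvestre and Zhu [17], who remove such assumptions for kinetic equations. All of these works start from a prescribed structure, whereas we ask which structures are possible.

Several ideas are borrowed. Freezing the density of a PDE-constrained measure comes from De Philippis and Rindler [6]; see [2], [10] for Euclidean integrability results. The passage from square functions to integrability of weights is in the spirit of [7]. The oscillations of §3 recall Nash's construction [18]. Section 7 follows the scheme of [16] and Bony's propagation argument [3], and its counterexample is of the Peano type used in [5].

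## 2. Formulation of the problem

We keep the standing assumptions of [8], with $T<\infty$ and no discounting. In addition, $b$ and $\sigma$ are $C^\infty$ in $z=(t,x)$, and each $z$-derivative is bounded and continuous in $(z,y)$. Put $\Omega=(0,T)\times\mathbf R^n$ and $z_s=(s,x_s)$. The generator of the constant control $y$ is

$$A^y=\partial_t+b\cdot D_x+\tfrac12\operatorname{tr}(\sigma\sigma^TD_x^2)=V_0^y+\tfrac12\sum_{j\ge1}(V_j^y)^2 .$$

Here the $V_j^y$, $j\geq 1$, are the columns of $\sigma$, regarded as vector fields on $\Omega$. The field $V_0^y$ has time component $1$.

A control $u$, started from $z$, has the occupation measure $M^u(B)=E\int_t^T1_B(z_s,u_s)\,ds$. Let $\mathcal M^S(z)$ be the set of these measures, and let $\mathcal M^W(z)$ be the feasible set of the weak problem of [8]. The infima of $\int l\,dM$ over the two sets are denoted by $v^S(z)$ and $v^W(z)$. The state marginal of a measure $M$ is always written $\mu$. We use the following facts from [8, §3, Theorem 1, Corollary 2, Proposition 7.1].

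**(W1)** Every $M\in\mathcal M^W(z)$ has mass $T-t$, and $\int A^y\varphi\,dM=-\varphi(z)$ for $\varphi\in C_c^\infty(\Omega)$.

**(W2)** $\mathcal M^W(z)$ is weakly compact and is the closed convex hull of $\mathcal M^S(z)$.

**(W3)** If $l$ is bounded and lower semi-continuous, then $v^W(z)$ is the supremum of $\Phi(z)$ over the smooth subsolutions in the sense of [8], which satisfy $A^y\Phi+l\ge0$ and $\Phi(T,\cdot)=0$.

At each point $z$ we define the spaces

$$\begin{aligned}
H^y&=\operatorname{span}\{V_j^y:j\ge1\},\qquad H=\textstyle\sum_{y}H^y,\\
H_2&=H+\operatorname{span}\{[V_i^y,V_j^{y'}]:i,j\ge1,\ y,y'\in Y\},\\
H_2'&=H_2+\operatorname{span}\{V_0^y-V_0^{y'}:y,y'\in Y\}.
\end{aligned}$$

Let $\mathfrak L$ be the span at $z$ of the Lie algebra generated by all $V_j^y$, $j\ge0$, $y\in Y$. The three conditions are

$$\text{(H1)}\ \ H^y=H\ \text{ for all }y,\qquad\text{(H2)}\ \ H_2'=H_2,\qquad\text{(H3)}\ \ \mathfrak L=\mathbf R^{1+n}.$$

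A point is *regular* if $\min_y\dim H^y$ and the dimensions of $H,H_2,H_2',\mathfrak L$ are constant near it. These five functions are bounded, integer-valued and lower semi-continuous, the first by compactness of $Y$. Hence the regular points form an open dense set. Near a regular point, each condition either holds everywhere or fails everywhere.

**LEMMA 2.1.** *Suppose that (H1) and (H2) hold at a regular point. Then near it there are smooth fields $X_0,\dots,X_m$, with $X_0t=1$ and $X_it=0$ for $i\ge1$, whose Lie algebra spans $\mathfrak L$ and such that*

$$A^y=L^{a(z,y)}+\sum_{i\ge1}c_i(z,y)X_i,\qquad L^a:=X_0+\sum_{i,j\ge1}a_{ij}X_iX_j. \tag{2.1}$$

*The coefficients are bounded and continuous. The values of $a$ lie in a compact convex set $\mathcal K$ of matrices with positive definite symmetric part.*

PROOF: Fix $y_0$, put $X_0=V_0^{y_0}$, and select a local frame $X_1,\dots,X_m$ of $H$ among the $V_j^{y_0}$. Then $V_j^y=\sum_is_{ij}X_i$, and by (H1) the matrix $s(z,y)$ has rank $m$. The matrix $\frac12ss^T$ will be the symmetric part of $a$. It is uniformly positive near the point, since $Y$ is compact.

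A local frame of $H_2$ can be selected among the $X_i$ and $[X_i,X_j]$, $i,j\geq1$. Expanding $V_0^y-X_0$ in this frame gives the skew part of $a$ and a contribution to $c$. Finally, every $V_j^y$ lies in the $C^\infty$-module spanned by the Lie algebra of the $X_i$, and this module is closed under brackets. ∎

If $H=0$, we take $m=1$ and $X_1=0$.

## 3. Singular occupation measures

In this section $z_0$ is a regular point, and all processes start from $z_0$. For each neighbourhood $U$ of $z_0$ there is a number $m(U)>0$ such that

$$\mu(U)\ge m(U)\qquad\text{for all }M\in\mathcal M^W(z_0). \tag{3.1}$$

To see this, apply (W1) to a function $\varphi\in C_c^\infty(U)$ with $\varphi(z_0)=1$.

**LEMMA 3.1.** *Let $Y_0\subset Y$ be closed and let $O_1\subset O_2\subset\cdots$ be open. Suppose that $\Psi_k\in C_c^\infty(\Omega)$ satisfy*

$$|\Psi_k|\le\varepsilon,\qquad\max_{y\in Y_0}A^y\Psi_k\ge1_{O_k}-\varepsilon .$$

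*Then there are controls $u_k$ with $M^{u_k}(O_k\times Y)\le(1+2T)\varepsilon$. There is also an $M\in\mathcal M^W(z_0)$, with control marginal carried by $Y_0$, such that $\mu(\bigcup O_k)\le(1+2T)\varepsilon$.*

PROOF: On each interval of a time grid, let $u_k$ maximize $A^y\Psi_k$ over $Y_0$ at the state reached at the left endpoint. The functions $A^y\Psi_k$ are uniformly Lipschitz. So for a fine grid

$$\varepsilon\ge-\Psi_k(z_0)=\int A^y\Psi_k\,dM^{u_k}\ge M^{u_k}(O_k\times Y)-2T\varepsilon .$$

Since the $O_k$ are open and increasing, any limit point of the $M^{u_k}$ serves as $M$. ∎

We first treat the failure of (H1). One of the conclusions needs the following selection property.

**(S)** Near $z_0$, the minimum of $\dim H^y(z)$ is attained at a control $y(z)$ depending continuously on $z$.

This is automatic under (H1). If $Y$ is finite it holds on an open dense set, namely where every $\dim H^y$ is locally constant.

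**PROPOSITION 3.2.** *Suppose that (H1) fails at $z_0$, and let $U$ be a small ball about $z_0$. Then there are sets $E\subset U$ of arbitrarily small Lebesgue measure and controls $u$ with $M^u(E\times Y)\ge m(U)/2$. Under (S), some $M\in\mathcal M^W(z_0)$ charges a null subset of $U$.*

PROOF: For $z\in\overline U$ choose a control $y(z)$ and a unit vector $\xi(z)\in H(z)$ with $\sigma(z,y(z))^T\xi(z)=0$. Since $\dim H$ is constant, there is $c_0>0$ such that $\max_y|\sigma(z,y)^T\xi(z)|^2\ge2c_0$ on $U$.

Let $U'\subset U$ be open, and let $\Lambda>0$ and $\gamma\in(0,1)$. Take a smooth $1$-periodic function $F$ with $F''=1$ outside $\mathbf Z+[0,\gamma]$. Consider those closed cubes of a grid of mesh $\rho$ which lie in $U'$, and denote their centres by $p$. Let $\zeta_p$ be a cut-off function of fixed shape, supported inside the cube and equal to $1$ on the concentric cube of side $(1-\gamma)\rho$. Put

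$$\psi(z)=\Lambda\rho^4\sum_p\zeta_p(z)F\big(\xi(p)\cdot x/\rho^2\big).$$

As $\rho\to0$ we have $\psi=O(\rho^4)$, and on the cube with centre $p$

$$A^y\psi=\tfrac12\Lambda\,\zeta_pF''\,|\sigma(z,y)^T\xi(p)|^2+O(\rho). \tag{3.2}$$

Let $O$ be the part of the open inner cubes on which $\xi(p)\cdot x/\rho^2\notin\mathbf Z+[0,\gamma]$. It is a finite union of open polyhedra, and $|U'\setminus O|\le C_n\gamma|U'|$ for small $\rho$. By (3.2), $A^{y(p)}\psi=O(\rho)$ on each cube, and $\max_yA^y\psi\ge\Lambda c_0-O(\rho)$ on $O$. Taking $U'=U$ and $\Lambda=2/c_0$, we obtain the first assertion from Lemma 3.1 and (3.1), with $E=U\setminus O$.

Under (S) the spaces $H^{y(z)}(z)$ vary continuously, so $\xi$ can be chosen continuous. Then (3.2) shows that $A^{y(z)}\psi(z)\to0$ uniformly as $\rho\to0$, and the construction can be iterated. Put $U_1=U$. Given $U_k$, construct $\psi_k$ and $O^k$ in $U_k$, choosing first $\gamma$ and $\Lambda$ and then $\rho$, so that

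$$|U_k\setminus O^k|\le\tfrac12|U_k|,\qquad|\psi_k(z)|+|A^{y(z)}\psi_k(z)|\le2^{-k}\varepsilon,$$

and $\max_yA^y(\psi_1+\dots+\psi_k)\ge1$ on $O^k$. Put $U_{k+1}=U_k\setminus\overline{O^k}$.

The later functions vanish on $O^k$. Hence Lemma 3.1 applies to $\psi_1+\dots+\psi_k$ and $O^1\cup\dots\cup O^k$. The set $U\setminus\bigcup O^k$ is null, and by (3.1) the resulting measure charges it when $\varepsilon$ is small. ∎

Suppose now that (H2) fails at $z_0$. Choose $y_0,y_1$ such that $W=V_0^{y_1}-V_0^{y_0}\notin H_2$ near $z_0$. The vector $W$ and the elements of $H_2$ have zero time component. Hence, near the closure of a small ball $U$ about $z_0$, there is a smooth covector field $\xi^0$ which annihilates $H_2$ and $V_0^{y_0}$ and satisfies $\xi^0(W)=1$. Put

$$\lambda(z,y)=\xi^0(V_0^y)(z),\qquad\text{so that}\quad\lambda(z,y_0)=0,\quad\lambda(z,y_1)=1.$$

For a smooth function $\theta$ write $A^\theta=(1-\theta)A^{y_0}+\theta A^{y_1}$.

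Let $\xi=\xi^0-\theta\,dt$. For each $p$ near $\overline U$ there is a quadratic polynomial $\phi_p$, with coefficients bounded uniformly in $p$, such that

$$\phi_p(p)=0,\qquad d\phi_p(p)=\xi(p),\qquad V_j^y\phi_p=O(|z-p|^2)\quad(j\ge1,\ y\in Y). \tag{3.3}$$

Indeed, if $X_1,\dots,X_m$ is a frame of $H$, the Hessian $B$ of $\phi_p$ has to satisfy $BX_i=-(DX_i)^T\xi$ at $p$. A symmetric solution exists precisely when $\xi([X_i,X_j])=0$ for all $i,j$, and this holds because $\xi$ annihilates $H_2$.

The form $\xi$ need not be integrable. The next lemma supplies a substitute for a function with differential $\xi$. Let $N=2^{n+1}$, and let $\mathbb S$ be the unit sphere of $\mathbf C^N$. For $G\in C^\infty(\mathbb S)$ put $RG(Z)=\frac d{ds}G(e^{is}Z)|_{s=0}$.

**LEMMA 3.3.** *Let $\theta$ be smooth and let $\omega\in C_c^\infty(U)$. There are smooth maps $Z_\rho:\mathbf R^{1+n}\to\mathbb S$ such that, for each $G\in C^\infty(\mathbb S)$,*

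$$A^y\big[\rho^3\omega\,G(Z_\rho)\big]=\omega\,(\lambda(\cdot,y)-\theta)\,RG(Z_\rho)+O(\rho) \tag{3.4}$$

*as $\rho\to0$, uniformly in $z$ and $y$.*

PROOF: Take smooth functions $\zeta_p$, $p\in\rho\mathbf Z^{1+n}$, of fixed shape, supported in the open cubes of side $2\rho$ about $p$, with $\sum\zeta_p^2=1$. Divide the lattice into its $N$ parity classes. Functions in the same class have disjoint supports. Let the $k$-th component of $Z_\rho$ be the sum of $\zeta_p\exp(i\phi_p/\rho^3)$ over the $k$-th class, where $\phi_p=0$ for cubes not meeting $U$. Then $|Z_\rho|=1$.

On a cube meeting $U$, (3.3) gives $V_j^y\phi_p=O(\rho^2)$ and $(V_j^y)^2\phi_p=O(\rho)$ for $j\ge1$. It also gives $V_0^y\phi_p=\lambda-\theta+O(\rho)$. Thus on $U$

$$V_j^yZ_\rho=O(\rho^{-1}),\qquad(V_j^y)^2Z_\rho=O(\rho^{-2}),\qquad V_0^yZ_\rho=i\rho^{-3}(\lambda-\theta)Z_\rho+O(\rho^{-2}).$$

The chain rule yields (3.4). ∎

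**PROPOSITION 3.4.** *Suppose that (H2) fails at $z_0$, and let $U$ be a small ball about $z_0$. There is a compact null set $K\subset U$ with the following properties.*

*(i) Some $M\in\mathcal M^W(z_0)$ satisfies $M(K\times\{y_0,y_1\})>0$.*

*(ii) For every control $u$, we have $\frac14\le\lambda(z_s,u_s)\le\frac34$ almost everywhere $(ds\times dP)$ on $\{z_s\in K\}$.*

PROOF: For $h\in C^\infty(\mathbb S)$, let $\bar h(Z)$ be the mean of $h$ over the circle $\{e^{is}Z\}$. Then

$$h-\bar h=RG,\qquad\text{where}\quad G(Z)=\frac1{2\pi}\int_0^{2\pi}s\,h(e^{is}Z)\,ds .$$

Put $P(Z)=\operatorname{Re}(Z_1+Z_2^2+\dots+Z_N^N)$. On each circle, $P$ is a nonzero trigonometric polynomial of mean zero. In particular $P=RG_0$ for a smooth $G_0$.

The proportion of a circle on which $|P|\le2\gamma$ is upper semi-continuous in $Z$ and decreases to $0$ as $\gamma\downarrow0$. By Dini's theorem it does so uniformly. Hence we can choose $\gamma_k>0$ and smooth $h_k:\mathbb S\to[0,1]$ with $h_k=1$ on $\{|P|\le\gamma_k\}$ and $\bar h_k\le2^{-k}$. Write $h_k-\bar h_k=RG_k$.

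Let $U_0\Subset U$ be a ball about $z_0$. Take $\omega\in C_c^\infty(U)$ with $0\le\omega\le1$ and $\omega=1$ on $\overline U_0$, and fix $\varepsilon>0$ with $(1+2T)\varepsilon<m(U_0)$. Start from $\theta_0=\frac12$. At step $k\geq1$ we choose $\eta_k>0$ and then $\rho_k>0$. We let $Z^k$ be the map of Lemma 3.3 for $\theta_{k-1}$ and $\rho_k$, and put

$$\theta_k=\theta_{k-1}+\eta_kP(Z^k),\qquad\psi_k=\frac{\rho_k^3\,\omega\,G_0(Z^k)}{\eta_k\gamma_k^2},\qquad O^k=U_0\cap\{|P(Z^k)|>\gamma_k\},$$

$$\chi_k=\rho_k^3\,\omega\,G_k(Z^k),\qquad g_k=\omega\,h_k(Z^k).$$

The number $\eta_k$ is taken so small that $N\eta_k\le2^{-k-2}$ and

$$N\eta_k\,\|(A^{y_1}-A^{y_0})\psi_j\|_\infty\le2^{-j-k-1}\varepsilon\qquad(j<k). \tag{3.5}$$

By (3.4), $A^{\theta_k}\psi_k=\omega P(Z^k)^2/\gamma_k^2+O(\rho_k)$. So $\rho_k$ can be taken so small that

$$|\psi_k|\le2^{-k}\varepsilon,\qquad A^{\theta_k}\psi_k\ge1_{O^k}-2^{-k-1}\varepsilon, \tag{3.6}$$

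$$|\chi_k|\le2^{-k},\qquad|A^y\chi_k-(\lambda-\theta_{k-1})g_k|\le C2^{-k}, \tag{3.7}$$

with $C$ independent of $k$. Since $|P|\le N$, the $\theta_k$ take values in $[\frac14,\frac34]$ and converge uniformly to a function $\theta_\infty$. Define

$$K=\overline U_0\cap\bigcap_k\{|P(Z^k)|\le\gamma_k\},\qquad\text{so that}\quad1_K\le g_k\le1 .$$

Integrating (3.7) over $U$ gives

$$|K|\le\int g_k\,dz\le\int(A^{y_1}-A^{y_0})\chi_k\,dz+C2^{-k}.$$

The right side tends to $0$, as we see by moving the derivatives off $\chi_k$. Thus $K$ is null.

By (3.5) and (3.6), $A^{\theta_k}(\psi_1+\dots+\psi_k)\ge1_{O^1\cup\dots\cup O^k}-\varepsilon$. Since $U_0\setminus\bigcup O^k\subset K$, assertion (i) follows from (3.1) and Lemma 3.1 with $Y_0=\{y_0,y_1\}$.

To prove (ii), fix $u$. Along a subsequence, the processes $g_k(z_s)$ converge weakly in $L^2(ds\times dP)$ to a progressively measurable process $g_s\ge1_K(z_s)$. Let $s_1<s_2$, and let $\Xi$ be a bounded random variable known at time $s_1$. By Itô's formula,

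$$E\,\Xi\int_{s_1}^{s_2}A^{u_s}\chi_k(z_s)\,ds=E\,\Xi\,[\chi_k(z_{s_2})-\chi_k(z_{s_1})]\to0 .$$

By (3.7), the process $(\lambda(z_s,u_s)-\theta_\infty(z_s))g_s$ is therefore orthogonal to all elementary adapted processes. Hence it vanishes, and $\lambda(z_s,u_s)=\theta_\infty(z_s)$ almost everywhere on $\{z_s\in K\}$. ∎

## 4. Integrability of occupation measures

In this section $X_0,\dots,X_m$ are any smooth vector fields on an open subset $O$ of a Euclidean space whose Lie algebra spans at every point. No constancy of rank is needed. The operators $L^a$ and the set $\mathcal K$ are as in Lemma 2.1, and $X\varphi=(X_1\varphi,\dots,X_m\varphi)$.

**PROPOSITION 4.1.** *For each compact $O'\subset O$ there are $q>1$ and $C$ with the following property. Let $M$ and $\nu$ be finite nonnegative measures on $O\times\mathcal K$ and $O$ respectively, such that*

$$\Big|\int L^a\varphi(z)\,M(dz,da)\Big|\le\int(|\varphi|+|X\varphi|)\,d\nu\qquad(\varphi\in C_c^\infty(O)). \tag{4.1}$$

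*Then on $O'$ the marginal $\mu$ has a density with $L^q$ norm at most $C(\mu+\nu)(O)$.*

We use the lifting and approximation theorems of Rothschild and Stein [20], in the form with drift stated in [4, Theorems 3.1–3.3]. Give $X_0$ weight $2$ and the other fields weight $1$. Suppose that the commutators of weight at most $\ell$ span near a given point, where $\ell\ge2$. The lifting theorem provides additional variables $h$ and fields

$$\tilde X_i=X_i+\sum_j\lambda_{ij}(z,h)\partial_{h_j}$$

which are free up to weight $\ell$, and whose commutators of weight at most $\ell$ span.

Inequality (4.1) survives the lifting. Put $\bar\varphi=\int\varphi\,dh$ and $D_i=\tilde X_i+\sum_j(\partial_{h_j}\lambda_{ij})$. Then $X_i\bar\varphi=\overline{D_i\varphi}$. Moreover $(D_0+\sum a_{ij}D_iD_j)\varphi$ differs from $\tilde L^a\varphi$ by at most $C(|\varphi|+|\tilde X\varphi|)$. Thus $M\otimes dh$ satisfies (4.1) locally, with $C(\mu+\nu)\otimes dh$ in place of $\nu$. We therefore drop the tildes and assume that the fields are free.

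Let $\mathbb G$ be the corresponding free nilpotent group in exponential coordinates. It has left-invariant generators $\hat X_i$, dilations $\delta_r$, and homogeneous dimension $Q\ge3$. Let $B_r$ be the image of the Euclidean unit ball under $\delta_r$. Choose a basis of commutators $X_I$, of weights $|I|$, which includes $X_0,\dots,X_m$, and put

$$\kappa_{z,r}(g)=\exp\Big(\sum_Ir^{|I|}g_IX_I\Big)z,\qquad B(z,r)=\kappa_{z,r}(B_1).$$

The approximation theorem says that in the chart $\kappa_{z,r}$

$$r^{|I|}X_I=\hat X_I+O(r). \tag{4.2}$$

This holds in every $C^k$ norm on bounded subsets of $\mathbb G$, locally uniformly in $z$. For small $r$ the following properties result from (4.2) and the definition of the charts.

**(G1)** $z'=\kappa_{z,r}(g)$ if and only if $z=\kappa_{z',r}(-g)$.

**(G2)** If $z'=\kappa_{z,r}(g)$, then $\Pi(g,g'):=\kappa_{z,r}^{-1}\kappa_{z',r}(g')$ equals $gg'+O(r)$ in every $C^k$ norm on bounded sets, and $\Pi(g,0)=g$. Consequently there is $K\ge2$ such that any ball of radius at most $r$ meeting $B(z,r)$ lies in $B(z,Kr)$.

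**(G3)** Let $dz$ now denote the smooth measure giving unit volume to the frame $(X_I)$. In the chart $\kappa_{z,r}$ it equals $r^Qj(z,\delta_rg)\,dg$, where $j$ is smooth and $j(z,0)=1$.

In particular, Vitali's covering lemma and Lebesgue's density theorem hold for these balls. The local maximal operator $\mathsf M$ has norm at most $C/(q-1)$ on $L^q$ for $1<q\le2$.

Proposition 4.1 follows by a finite covering from the next statement.

**PROPOSITION 4.2.** *For free fields there are $q>1$, $C$ and $R_0\in(0,1]$, locally uniform in $z_0$, with the following property. Let $R\le R_0$, and suppose that finite nonnegative measures $M,\nu$ satisfy*

$$\Big|\int L^a\varphi\,dM\Big|\le\int\big(R^{-2}|\varphi|+R^{-1}|X\varphi|\big)\,d\nu \tag{4.3}$$

*for $\varphi\in C_c^\infty(B(z_0,R))$. Then on $B(z_0,R/2)$ the measure $\mu$ has a density with $L^q$ norm at most $CR^{-Q(1-1/q)}(\mu+\nu)(B(z_0,R))$.*

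To begin the proof, multiply $M$ by a cut-off function at scale $R$, and replace $\nu$ by the restriction of $C(\mu+\nu)$ to $B(z_0,R)$. After a normalization we may assume that both measures are carried by $B(z_0,R)$, that (4.3) holds for all smooth $\varphi$, and that $\mu+\nu$ has mass at most $R^Q$. We must bound the integral of the $q$-th power of the density by $CR^Q$.

Let $\tau\le\frac12$ be a small number, fixed below, and put $r_k=\tau^kR$. For a point $z$, let $M_k$ be $r_k^{-Q}$ times the image of $M$ in the chart $\kappa_{z,r_k}$, and let $\mu_k$ be its marginal. Fix an even nonnegative $\chi\in C_c^\infty(B_1)$ with integral $1$. Fix also $\eta\in C_c^\infty(B_1)$ with $0\le\eta\le1$ and $\eta=1$ on $B_{1/2}$. Let $\mathcal F$ be the set of $f\in C_c^\infty(B_{2K})$ with $\|f\|_{C^3}\le1$.

We introduce the following functions of $z$:

$$d_k=\int\chi\,d\mu_k,\qquad e_k=\sup_{f\in\mathcal F}\Big|\int f\,d\mu_k-d_k\int f\,dg\Big|,\qquad s_k=d_k+e_k,$$

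$$\bar a_k=\frac{\int a\,\eta\,dM_k}{\int\eta\,d\mu_k}\in\mathcal K,\qquad\nu_k=\tau^kr_k^{-Q}(\mu+\nu)(B(z,r_k)),$$

$$\beta_k=\sup\Big\{\Big|\int(a-\bar a_k)f\,dM_k\Big|:f\in C_c^\infty(B_{1/2}),\ \|f\|_{C^1}\le1\Big\}.$$

Thus $e_k$ measures the distance of $\mu$ from a uniform distribution at scale $r_k$, and $\beta_k$ measures the oscillation of $a$. If $\int\eta\,d\mu_k=0$, then $\bar a_k$ is any fixed element of $\mathcal K$. Quotients by $s_k$ are zero where $s_k=0$.

The definitions give $c\,\mu_k(B_K)\le s_k\le C\mu_k(B_{2K})$. Hence

$$\begin{gathered}\beta_k\le Cs_k,\qquad s_{k+1}\le C\tau^{-Q}s_k,\qquad s_k\le C\tau^{-kQ},\\ \int s_k\,dz\le CR^Q,\qquad\int\nu_k\,dz\le C\tau^kR^Q.\end{gathered} \tag{4.4}$$

**LEMMA 4.3.** *If $\tau$ is small enough, then at every point*

$$\frac{e_{k+1}^2}{s_{k+1}}\le\frac14\,\frac{e_k^2}{s_k}+C_\tau\Big(\frac{\beta_k^2}{s_k}+\nu_k\Big).$$

PROOF: Let $\hat L=\hat X_0+\sum(\bar a_k)_{ij}\hat X_i\hat X_j$. By (4.2), (4.3) and the definition of $\beta_k$,

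$$\Big|\int\hat L\psi\,d\mu_k\Big|\le C\|\psi\|_{C^3}(\beta_k+\nu_k)\qquad(\psi\in C_c^\infty(B_{1/2})). \tag{4.5}$$

The operator $\hat X_0+\sum\hat X_i^2$ is homogeneous of degree $2<Q$, and both it and its transpose are hypoelliptic. By [9, Theorem 2.1] it has a fundamental solution which is smooth away from $0$ and homogeneous of degree $2-Q$.

Since $\mathbb G$ is free, an automorphism commuting with the dilations carries this operator to $\hat L$. It acts on $\hat X_1,\dots,\hat X_m$ by the square root of the symmetric part of $\bar a_k$, and it sends $\hat X_0$ to $\hat X_0+\frac12\sum(\bar a_k)_{ij}[\hat X_i,\hat X_j]$. Hence $\hat L$ has a fundamental solution $\Gamma$ of the same kind, with bounds uniform over $\mathcal K$.

For $f\in\mathcal F$ put

$$f_\tau=\tau^{-Q}f\circ\delta_{1/\tau},\qquad\psi(g)=\int f_\tau(g')\,\Gamma(g'^{-1}g)\,dg',\qquad f_1=f_\tau-\hat L(\zeta\psi),$$

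where $\zeta\in C_c^\infty(B_{1/2})$ equals $1$ on $B_{1/4}$. Since $\Gamma$ is locally integrable, $\|\zeta\psi\|_{C^3}\le C_\tau$. Since the $\hat X_i$ are divergence free, $\int f_1=\int f$. As $\hat L\psi=f_\tau$, the function $f_1$ is supported in $B_{1/2}\setminus B_{1/4}$ for small $\tau$. On that annulus $\psi=\Gamma\int f+O(\tau)$ in $C^5$. Therefore $\|f_1\|_{C^3}\le C(|\int f|+\tau)$, with $C$ independent of $\tau$.

We have $\int f\,d\mu_{k+1}=\int f_\tau\,d\mu_k$. Thus (4.5) gives

$$\Big|\int f\,d\mu_{k+1}-d_k\int f\Big|\le C\Big(\Big|\int f\Big|+\tau\Big)e_k+C_\tau(\beta_k+\nu_k).$$

Apply this to fixed multiples of $f-\chi\int f$ and of $\chi$. With $C\ge1$ we obtain

$$e_{k+1}\le C\tau e_k+C_\tau(\beta_k+\nu_k),\qquad|d_{k+1}-d_k|\le\Delta:=Ce_k+C_\tau(\beta_k+\nu_k).$$

If $\Delta\le d_k/2$, then $s_{k+1}\ge s_k/3$. Otherwise $s_k\le3\Delta$. Since $e_{k+1}\le\min(\Delta,s_{k+1})$, in both cases

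$$\frac{e_{k+1}^2}{s_{k+1}}\le\frac{3e_{k+1}\Delta}{s_k}\le C'\tau\frac{e_k^2}{s_k}+C_\tau\frac{\beta_k^2+\nu_k^2}{s_k}.$$

Take $C'\tau\le\frac14$. This proves the lemma where $\nu_k\le s_k$. Where $\nu_k>s_k$, use $e_{k+1}^2/s_{k+1}\le s_{k+1}\le C_\tau s_k$. ∎

We now fix $\tau$ small enough for Lemma 4.3 and for the support condition in the proof of Lemma 4.5. From here on constants may depend on $\tau$. Fix an integer $N\ge1$ and put $q=1+\varepsilon$, where $0<\varepsilon\le1/(2Q)$. No constant will depend on $N$ or $\varepsilon$.

The next lemma does not use the equation. It is a Bessel inequality in $L^2(\mu)$.

**LEMMA 4.4.** *Let $s^*(z')=\sup\{s_k(z):k<N,\ z'\in B(z,r_k)\}$. Then*

$$\sum_{k<N}\int s_k^{\varepsilon}\,\frac{\beta_k^2}{s_k}\,dz\le C\int(s^*)^\varepsilon\,d\mu .$$

PROOF: We show that, for arbitrary Borel sets $E_k$,

$$I:=\sum_{k<N}\int_{E_k}\frac{\beta_k^2}{s_k}\,dz\le C\mu(E^*),\qquad E^*=\bigcup_{k<N}\ \bigcup_{z\in E_k}B(z,r_k). \tag{4.6}$$

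The lemma follows by taking $E_k=\{s_k^\varepsilon>\lambda\}$ and integrating over $\lambda>0$.

It suffices to treat one entry of $a$ at a time, so we regard $a$ as a scalar. For each $(z,k)$ choose, measurably and from a countable dense family, an admissible $f$ with $\int(a-\bar a_k)f\,dM_k\ge\beta_k/2$. Put $\varphi_{z,k}=(f-c\eta)\circ\kappa_{z,r_k}^{-1}$, where $|c|\le1$ is chosen so that $\int\varphi_{z,k}\,d\mu=0$. Then

$$r_k^{-Q}\int a\,\varphi_{z,k}\,dM\ge\beta_k(z)/2 .$$

For $j\ge k$, the oscillation of $\varphi_{z,k}$ on a ball of radius $r_j$ is at most $C\tau^{j-k}$, by (G2). Since $\varphi_{z',j}$ has $\mu$-mean zero,

$$\Big|\int\varphi_{z,k}\,\varphi_{z',j}\,d\mu\Big|\le C\tau^{j-k}\mu(B(z',r_j)).$$

The integral vanishes unless the two balls meet.

Put $\gamma_k=1_{E_k}\beta_k/s_k$ and $F=\sum_{k<N}\int\gamma_k(z)r_k^{-Q}\varphi_{z,k}\,dz$. Then

$$\int F^2d\mu\le C\sum_{k\le j<N}\tau^{j-k}\iint\big(\gamma_k(z)^2+\gamma_j(z')^2\big)\,r_k^{-Q}r_j^{-Q}\mu(B(z',r_j))\,dz\,dz',$$

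where the integration is over pairs of balls that meet. For fixed $z$, the $z'$-integral of $r_j^{-Q}\mu(B(z',r_j))$ is at most $C\mu(B(z,Kr_k))\le Cr_k^Qs_k(z)$. For fixed $z'$, the relevant $z$ fill a volume at most $Cr_k^Q$, and $r_j^{-Q}\mu(B(z',r_j))\le Cs_j(z')$. Therefore

$$\int F^2d\mu\le C\sum_{k<N}\int\gamma_k^2s_k\,dz=CI .$$

Since $a$ is bounded and $F$ vanishes outside $E^*$, we get $I\le2\int aF\,dM\le C\mu(E^*)^{1/2}I^{1/2}$. As $I$ is finite by (4.4), this proves (4.6). ∎

Let $S_k$ be the integral operator with kernel $\chi_k(z,z')=r_k^{-Q}\chi(\kappa_{z,r_k}^{-1}z')$. The kernel is symmetric by (G1), and $S_k1=1+O(r_k)$ by (G3). Define

$$\rho_N=S_N\mu,\qquad\rho_k=S_k\rho_{k+1}\quad(0\le k<N).$$

**LEMMA 4.5.** *We have*

$$\int\rho_N^q\,dz\le CR^Q+C\varepsilon\sum_{k<N}\int s_k^\varepsilon\,\frac{e_k^2}{s_k}\,dz .$$

PROOF: We first show that

$$|\rho_{k+1}(z')-d_k(z)|\le C\big(e_k(z)+\tau^ks_k(z)\big)\qquad\text{for }z'\in B(z,r_k). \tag{4.7}$$

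By symmetry, $\rho_{k+1}(z')=\int F\,d\mu$, where $F=S_N\cdots S_{k+2}\,\chi_{k+1}(z',\cdot)\ge0$. Also $\int F\,dz=1+O(\tau^k)$.

In the chart $\kappa=\kappa_{z,r_k}$, the function $r_k^Q\chi_{k+1}(z',\cdot)$ is bounded in $C^3$ by (G1) and (G2). It is supported within Euclidean distance $C_0\tau$ of $B_1$, where $C_0$ does not depend on $\tau$. For $i>k$, the operator $S_i$ acts in this chart by

$$f\mapsto\int f\big(\Pi(g,\delta_{\tau^{i-k}}g')\big)\,j(\kappa(g),\delta_{r_i}g')\,\chi(g')\,dg'.$$

As functions of $g$, the substitution differs from the identity, and the factor $j$ from $1$, by at most $C_0\tau^{i-k}$ in $C^3$. So $S_i$ multiplies the $C^3$ norm by at most $1+C\tau^{i-k}$, and it enlarges the support by at most $C_0\tau^{i-k}$. For small $\tau$, the function $r_k^QF\circ\kappa$ thus lies in a fixed multiple of $\mathcal F$. Its integral is $1+O(\tau^k)$, and (4.7) follows.

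Next let $f\ge0$ be a function on a probability space, with supremum $H$ and oscillation at most $h>0$. Then

$$Ef^q-(Ef)^q\le C\varepsilon\,h^2(H+h)^{q-2}. \tag{4.8}$$

For $h<H/2$ this is Taylor's formula. For $h\ge H/2$, the left side is at most $H^\varepsilon Ef-(Ef)^q\le\varepsilon H^q$, which again gives (4.8).

Apply (4.8) to $\rho_{k+1}$ and the probability measure proportional to $\chi_k(z,z')\,dz'$. Let $h$ be twice the right side of (4.7), with $C\geq 1$ there. Then $H\le Cs_k$ and $H+h\ge s_k$. Since $q<2$, we obtain

$$S_k(\rho_{k+1}^q)\le\rho_k^q+C\varepsilon\,s_k^\varepsilon\,\frac{e_k^2}{s_k}+C\tau^ks_k^q .$$

The integral of the left side differs from $\int\rho_{k+1}^q$ by at most $C\tau^k\int s_k^q$. By (4.4), $\tau^k\int s_k^q\le C\tau^{k/2}R^Q$. Also $\int\rho_0^q\le C\int s_0^q\le CR^Q$. Integration and summation over $k$ prove the lemma. ∎

CONCLUSION OF THE PROOF OF PROPOSITION 4.2: For small $\varepsilon$, (4.4) gives $s_{k+1}^\varepsilon\le2s_k^\varepsilon$. Multiply the inequality of Lemma 4.3 by $s_{k+1}^\varepsilon$, integrate and sum. By (4.4) and Lemma 4.4,

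$$\sum_{k<N}\int s_k^\varepsilon\,\frac{e_k^2}{s_k}\,dz\le CR^Q+C\int(s^*)^\varepsilon\,d\mu .$$

Suppose that $k<N$, $z'\in B(z,r_k)$ and $z''\in B(z',r_N)$. Then

$$s_k(z)\le Cr_k^{-Q}\mu(B(z,2Kr_k))\le Cr_k^{-Q}\int_{B(z'',Cr_k)}\rho_N\le C\,\mathsf M\rho_N(z'').$$

Integrating against $\chi_N(z',z'')\,dz''\,\mu(dz')$ and using Hölder's inequality, we find

$$\int(s^*)^\varepsilon\,d\mu\le C\int(\mathsf M\rho_N)^\varepsilon\rho_N\,dz\le C\,(C/\varepsilon)^\varepsilon\int\rho_N^q\,dz .$$

The factor $(C/\varepsilon)^\varepsilon$ is bounded. Lemma 4.5 therefore yields

$$\int\rho_N^q\,dz\le CR^Q+C\varepsilon\int\rho_N^q\,dz .$$

The integral is finite, so for a fixed small $\varepsilon$ it is at most $2CR^Q$. Since $\rho_N\,dz\to\mu$ weakly as $N\to\infty$, the proof is complete. ∎

## 5. The criterion for Krylov's estimate

**THEOREM 1.** *Under the assumptions of §2, let $z_0$ be a regular point. The following statements are equivalent.*

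*(a) Conditions (H1), (H2) and (H3) hold at $z_0$.*

*(b) There are a neighbourhood $U$ of $z_0$ and constants $p<\infty$ and $C$ such that*

$$\int_U|f|\,d\mu\le C\|f\|_{L^p(U)}$$

*for all Borel functions $f$, all $z\in\Omega$ and all $M\in\mathcal M^W(z)$.*

*(c) There is a neighbourhood $U$ of $z_0$ such that, for processes started at $z_0$, $\sup_uM^u(E\times Y)\to0$ as $|E|\to0$, $E\subset U$.*

*If (S) holds, they are also equivalent to:*

*(d) On some neighbourhood of $z_0$, the state marginal of every $M\in\mathcal M^W(z_0)$ is absolutely continuous.*

PROOF: Assume (a), and use the representation (2.1) near $z_0$. By (W1), the image of $M\in\mathcal M^W(z)$ under $(z',y)\mapsto(z',a(z',y))$ satisfies (4.1), with $\nu$ equal to $C\mu$ plus the unit mass at $z$. Proposition 4.1 gives (b). Plainly (b) implies (c) and (d).

Moreover, (c) implies (d). A compact null set has open neighbourhoods of arbitrarily small measure, and by (W2) a bound on the mass of an open set passes from $\mathcal M^S$ to $\mathcal M^W$.

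If (H3) fails, Frobenius' theorem gives a function $h$ near $z_0$, with $dh\ne0$, which is annihilated by all $V_j^y$. Every process then stays for a positive time in the null set $\{h=h(z_0)\}$, so (d) and (c) fail. If (H2) fails, they fail by Proposition 3.4. If (H1) fails, Proposition 3.2 shows that (c) fails, and that under (S) statement (d) fails too. ∎

## 6. The strong and weak problems for discontinuous costs

Condition (H3) is not needed for the equality of the two values.

**THEOREM 2.** *Let the assumptions of §2 hold.*

*(i) If (H2) fails at a regular point $z_0$, there is a lower semi-continuous cost $0\le l\le1$, continuous in $y$, for which $v^S(z_0)>v^W(z_0)$. Thus the strong value exceeds the supremum of the smooth subsolutions.*

*(ii) Suppose that every point of $\Omega$ is regular and satisfies (H1) and (H2). Then $v^S=v^W$ on $\Omega$ for every bounded Borel cost that is continuous in $y$. If the cost is also lower semi-continuous, $v^S$ is the upper envelope of the smooth subsolutions.*

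*In particular, when all points are regular and satisfy (H1), each of the two conclusions in (ii) is equivalent to (H2).*

PROOF: (i) Take $K$ and $M$ from Proposition 3.4. Let $h:\mathbf R\to[0,1]$ be continuous, with $h(0)=h(1)=1$ and $h=0$ on $[\frac14,\frac34]$. Put

$$l(z,y)=1-1_K(z)\,h(\lambda(z,y)).$$

This cost has the required properties. By Proposition 3.4(ii), every control started at $z_0=(t_0,x_0)$ costs exactly $T-t_0$. By Proposition 3.4(i), $\int l\,dM<T-t_0$. The last assertion follows from (W3).

(ii) The spaces $\mathfrak L$ are tangent to a foliation of $\Omega$. Let $\mathcal N$ be the leaf through the initial point $z$. Local first integrals are constant along every controlled process, so each process moves continuously in $\mathcal N$.

The state marginals of the measures in $\mathcal M^S(z)$ are tight in the topology of $\mathcal N$. Indeed, outside an event of uniformly small probability, the path on $[t,T-\varepsilon]$ stays in a fixed compact subset of $\Omega$ and has a fixed modulus of continuity. It then consists of a bounded number of short pieces, each in one of finitely many foliation charts. Hence it stays in a fixed compact subset of $\mathcal N$.

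On $\mathcal N$ the fields of Lemma 2.1 satisfy Hörmander's condition, and Itô's formula gives (4.1) in local charts. By Proposition 4.1, the marginals are uniformly absolutely continuous on compact sets with respect to the volume of $\mathcal N$.

The map $z'\mapsto l(z',\cdot)\in C(Y)$ is Borel. By Lusin's theorem and the preceding two paragraphs, there is a compact $K\subset\mathcal N$ such that $l$ is continuous on $K\times Y$ and $\mu(K^c)\le\varepsilon$ for all $M\in\mathcal M^S(z)$. The set $K$ is compact in $\Omega$, so by (W2) the same bound holds on $\mathcal M^W(z)$.

Extend $l|_{K\times Y}$ to a continuous function $l'$ with $|l'|\le\|l\|_\infty$. Replacing $l$ by $l'$ changes either value by at most $2\varepsilon\|l\|_\infty$. For $l'$ the values agree by (W2). Letting $\varepsilon\to0$ gives $v^S=v^W$, and (W3) gives the envelope formula. ∎

## 7. Hölder estimates

For an open set $U\subset\Omega$, let $\mathcal P(U)$ be the set of $\Phi\in C^2(U)$ such that

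$$|\Phi|\le1,\qquad\min_yA^y\Phi\le1,\qquad\max_yA^y\Phi\ge-1.$$

After normalization, this class contains the bounded $C^2$ solutions of $A^{y(z)}\Phi=f$ for every measurable feedback $y(z)$ and every bounded $f$. It also contains the bounded $C^2$ solutions of the Bellman and Isaacs equations formed from the $A^y$ with bounded costs.

**THEOREM 3.** *Under the assumptions of §2, let $z_0$ be a regular point at which (H1) holds. The following statements are equivalent.*

*(a) Conditions (H2) and (H3) hold at $z_0$.*

*(b) For every neighbourhood $U$ of $z_0$, the set $\mathcal P(U)$ is bounded in $C^\alpha(U')$ for some $\alpha>0$ and some smaller neighbourhood $U'$.*

*(c) For every neighbourhood $U$ of $z_0$, the set $\mathcal P(U)$ is equicontinuous at $z_0$.*

Plainly (b) implies (c).

PROOF THAT (c) IMPLIES (a): If (H3) fails, take the first integral $h$ from the proof of Theorem 1. The functions $\sin k(h-h(z_0))$, $k\geq1$, contradict (c).

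Suppose that (H2) fails. Take $\phi=\phi_{z_0}$ from (3.3) with $\theta=\frac12$, and cut it off away from $z_0=(t_0,x_0)$. On a small ball $U$ about $z_0$ we have $A^{y_1}\phi\ge\frac14$ and $A^{y_0}\phi\le-\frac14$. Let $\vartheta$ be a smooth function equal to $0$ on $(-\infty,-\frac12]$ and to $\pi/2$ on $[\frac12,\infty)$. Put $\theta_\delta=\sin^2\vartheta(\phi/\delta)$. Then $A^{\theta_\delta}$ is the generator of a stochastic differential equation with smooth coefficients.

Fix a small $s_0>0$ and a smooth odd function $F$ with $|F|\le1$ and $F=1$ on $[s_0/8,\infty)$. For this diffusion put

$$\Phi_\delta(z)=E_zF(\phi(z_{t_0+s_0})).$$

This function is smooth and satisfies $A^{\theta_\delta}\Phi_\delta=0$ for $t<t_0+s_0$. Hence it lies in $\mathcal P(U\cap\{t<t_0+s_0\})$.

Start from $z_+=z_0+\delta W(z_0)$ with the constant control $y_1$. For small $\delta$, until the exit from $U$,

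$$\phi(z_{t_0+s})\ge\tfrac34\delta+\tfrac14s+N_s,$$

where $N$ is a martingale with $d\langle N\rangle_s\le C|z_{t_0+s}-z_0|^4ds$, by (3.3). Stop $N$ at the exit time and put $\tilde N_s=\int_0^s(\delta+r)^{-1}dN_r$. Then

$$E\tilde N_{s_0}^2\le C\int_0^{s_0}\frac{\delta^4+s^2}{(\delta+s)^2}\,ds\le Cs_0,\qquad|N_s|\le2(\delta+s)\sup_{r\le s}|\tilde N_r|.$$

So with probability at least $1-Cs_0$, the process stays in $U$ and $\phi(z_{t_0+s})\ge\frac58\delta+\frac18s$ for all $s\le s_0$. On this event it coincides with the diffusion generated by $A^{\theta_\delta}$. For small $s_0$ we conclude that $\Phi_\delta(z_+)\ge\frac12$. Symmetrically, $\Phi_\delta(z_0-\delta W(z_0))\le-\frac12$. Letting $\delta\to0$ contradicts (c). ∎

Assume now (a), and let $\Phi\in\mathcal P(U)$. At each point some convex combination of the $A^y\Phi$ lies in $[-1,1]$. By Lemma 2.1 and a partition of unity, near $z_0$ there is an operator

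$$A=L^{a(z)}+\sum c_i(z)X_i\qquad\text{with}\quad|A\Phi|\le2 .$$

Its coefficients are smooth, $a(z)\in\mathcal K$, and $c$ has a fixed bound. No constant below depends on derivatives of $a$ or $c$.

We lift the fields and use the notation of §4, regarding $\Phi$ as independent of the new variables. Let $\mathcal S\subset\mathbb G$ be the semigroup generated by $\exp(s\hat X_0)$, $s\ge0$, and $\exp(s\hat X_i)$, $s\in\mathbf R$, $i\geq1$. It has nonempty interior, because these fields generate the Lie algebra [14].

**LEMMA 7.1.** *Let $K_1\subset\mathbb G$ be compact and let $V\subset\mathbb G$ be bounded and open. Suppose that $g\mathcal S$ meets $V$ for every $g\in K_1$. Then there are $\Lambda>0$ and $c,\eta,r_1\in(0,1)$ with the following property. Let $r\le r_1$, and let $f\ge0$ be a $C^2$ function with $r^2Af\le c$ on $B(z,\Lambda r)$. If $f\circ\kappa_{z,r}\ge1$ on $V$ outside a set of measure at most $\eta|V|$, then $f\circ\kappa_{z,r}\ge c$ on $K_1$.*

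PROOF: By compactness, we can choose $\Lambda$ so that $B_{\Lambda/2}$ contains $K_1$, $\overline V$, and a broken trajectory of $\hat X_0,\pm\hat X_1,\dots,\pm\hat X_m$ from each point of $K_1$ to $V$.

Start the diffusion generated by $A$ at $\kappa_{z,r}(g)$, where $g\in K_1$, and kill it on leaving $B(z,\Lambda r)$. Since $t$ varies by at most $2\Lambda^2r^2$ on this ball, that is also a bound for the lifetime. Let $\hat\mu$ be $r^{-2}$ times the occupation measure, read in the chart. We claim that $\hat\mu(V)\ge c_1>0$, uniformly for small $r$.

Otherwise a limit along a sequence $r\to0$ gives, by (4.2), a point $g\in K_1$ and a finite measure $M$ on $B_\Lambda\times\mathcal K$ such that

$$\mu(V)=0,\qquad\int\hat L^a\varphi\,dM=-\varphi(g)\quad(\varphi\in C_c^2(B_\Lambda)).$$

Here $\hat L^a=\hat X_0+\sum a_{ij}\hat X_i\hat X_j$. The support $F$ of $\mu$ contains $g$.

Let a smooth function $h$ have a local maximum $0$ relative to $F$ at a point $p\in F$. Then

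$$\min_{a\in\mathcal K}\hat L^ah(p)\le0. \tag{7.1}$$

If not, take $\varphi=((h-|\cdot-p|^4+\delta)^+)^3$, multiplied by a cut-off function near $p$. For small $\delta$ we have $\hat L^a\varphi\ge0$ on $F$, with strict inequality near $p$. This contradicts $-\varphi(g)\le0$.

Applying (7.1) to $h+kh^2$ with $k$ large shows that $\hat X_ih(p)=0$ for $i\ge1$. We now use the invariance theorem of Bony and Brezis [3], [19]. It says that if a smooth field $X$ satisfies $Xh(p)\le0$ for all such $h$ and $p$, then the closed set $F$ is forward invariant under $X$. Thus, within $B_\Lambda$, the set $F$ is invariant under $\pm\hat X_i$, $i\geq1$.

By Chow's theorem, $F$ is locally a union of pieces of left cosets of the subgroup generated by these fields. Let $\pi$ be the local projection along the cosets onto a transversal through $p$. Then $h\circ\pi$ also has a local maximum relative to $F$ at $p$. It has the same differential there as $h$, and it is annihilated by $\hat X_1,\dots,\hat X_m$. So (7.1) gives $\hat X_0h(p)\le0$, and $F$ is forward invariant under $\hat X_0$ as well. Hence $F$ meets $V$. This contradiction proves the claim.

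Proposition 4.2 applies to the occupation measure with $R=\Lambda r$, and with $\nu$ equal to $CR\mu$ plus a mass $R^2$ at the starting point. It gives $\hat\mu(E)\le C|E|^{1-1/q}$ for $E\subset V$. For small $\eta$ we therefore have $\int f\circ\kappa_{z,r}\,d\hat\mu\ge c_1/2$. Dynkin's formula, averaged over times up to $2\Lambda^2r^2$, yields

$$f(\kappa_{z,r}(g))\ge\frac{c_1}{4\Lambda^2}-2\Lambda^2c .$$

The right side is at least $c$ when $c$ is small. ∎

CONCLUSION OF THE PROOF OF THEOREM 3: Fix an interior point $g_*$ of $\mathcal S$. Choose small Euclidean balls $D^-,D^0,D^+$ about $g_*^{-1},0,g_*$ such that $g^{-1}g'\in\mathcal S$ whenever $(g,g')$ lies in $\overline{D^-}\times D^0$ or in $\overline{D^0}\times2D^+$. Here $2D^+$ is the concentric ball of twice the radius. Choose $\tau\in(0,1)$ with $\delta_\tau D^-\subset D^0$, and write $D(p,r)=\kappa_{p,r}(D^-)$.

Take $c$ and $\eta$ from Lemma 7.1 for $K_1=\overline{D^-}$ and $V=\delta_\tau D^-$. Say that a set *fills* $D(p,r)$ if, in the chart, it omits at most the fraction $\eta$ of it. Fix $k_0$ such that, for small $r$,

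$$D(p,\tau^kr)\subset\kappa_{z,r}(2D^+)\qquad\text{for }p\in\kappa_{z,r}(D^+),\ k\ge k_0 .$$

Suppose that $0\le f\le1$ and $r^2|Af|\le\gamma$ on $B(z,\Lambda' r)$. Here $\Lambda'$ is a constant large enough for the applications of Lemma 7.1 below, and $\gamma$ will be chosen small. Replacing $f$ by $1-f$ if necessary, we may assume that $E=\{f\ge\frac12\}\cap\kappa_{z,r}(D^+)$ has measure at least $c'r^Q$. Put $E_j=\{f\ge c^j/2\}$. As long as $\gamma\le c^{j+1}/2$, Lemma 7.1 gives, for $p\in E$ and $k\ge k_0$,

$$E_j\text{ fills }D(p,\tau^{k+1}r)\quad\Longrightarrow\quad D(p,\tau^kr)\subset E_{j+1}. \tag{7.2}$$

Consider such a $j$, and suppose that no set $D(p,\tau^{k_0}r)$, $p\in E$, lies in $E_{j+1}$. If $p\in E$ is a density point of $E$, then $E_j$ fills $D(p,\tau^kr)$ for all large $k$. By (7.2) it does not do so for $k=k_0+1$. Take the largest $k$ for which it does not. By (7.2), the set $E_{j+1}\setminus E_j$ occupies at least the fraction $\eta$ of $D(p,\tau^kr)$. Vitali's lemma then gives

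$$|(E_{j+1}\setminus E_j)\cap\kappa_{z,r}(2D^+)|\ge c''r^Q .$$

These sets are disjoint for different $j$. So this can happen for at most $J$ values of $j$, where $J$ is a constant.

If $\gamma\le c^{J+1}/2$, it follows that $f\ge c^{J+1}/2$ on some $D(p,\tau^{k_0}r)$. By (G2), in the chart $\kappa_{z,r}$ this set contains one of finitely many fixed balls $V\subset2D^+$. Decrease $\gamma$ if necessary, and apply Lemma 7.1 to this $V$ and $K_1=\overline{D^0}$. We obtain $f\ge c_*>0$ on $\kappa_{z,r}(D^0)$.

Choose $c_2>0$ with $B_{c_2}\subset D^0$. Applying the result to an affine function of $\Phi$, we find for small $r$

$$\operatorname*{osc}_{B(z,c_2r)}\Phi\le(1-c_*)\max\Big(\operatorname*{osc}_{B(z,\Lambda'r)}\Phi,\ \frac{2r^2}{\gamma}\Big).$$

By iteration, the oscillation of $\Phi$ on $B(z,r)$ is at most $Cr^{\alpha'}$ for some $\alpha'>0$, locally uniformly in $z$. Since $B(z,r)$ contains the Euclidean ball of radius $c\,r^\ell$ about $z$, statement (b) holds with $\alpha=\alpha'/\ell$. ∎
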